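# Sample Average Approximation under Strong Mixing: The Mixing Rate Need Not Grow with the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Sample Average Approximation (SAA) with dependent data usually assume β-mixing, which permits coupling with independent blocks. Strong mixing (α-mixing) is weaker and permits no such coupling. The general root-$N$ results available for it require a mixing rate that improves with the decision dimension $d$. We show that this requirement is unnecessary. We construct a single event, depending only on the process, on which all bounded sums have superpolynomial tails. It yields a functional central limit theorem for stationary sequences with summable α-mixing coefficients, for every class whose bracketing entropy in the Doukhan–Massart–Rio norm is at most $c\log^2(1/\delta)$ at small scales $\delta$. This order is sharp at every polynomial mixing rate with exponent above one. We apply these tools to Conditional Stochastic Optimization (CSO) with bounded Lipschitz, possibly nonconvex losses and conditionally independent inner trajectories. At each such polynomial rate, the minimax number of outer observations for accuracy $\varepsilon$ at constant confidence is
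$$\Theta(d/\varepsilon^2)+\exp\big(\Theta\big(\sqrt{d\log(1/\varepsilon)}\big)\big),$$
and SAA attains it, up to constants that include the one in the exponent.

## 1. Introduction

We consider the CSO problem
$$F^\star=\min_{x\in\mathbb X}F(x),\qquad F(x)=\mathbb E_\xi\big[f_\xi\big(\mathbb E_{\eta|\xi}[g_\eta(x,\xi)]\big)\big],\tag{1}$$
where $\mathbb X\subset\mathbb R^d$, $g_\eta(\cdot,\xi):\mathbb R^d\to\mathbb R^m$ and $f_\xi:\mathbb R^m\to\mathbb R$. Ordinary stochastic optimization is a special case. SAA replaces the two expectations by averages over $N$ outer and $M$ inner observations.

Wang et al. (2024) ask whether dependence in the data damages this method. They work under geometric β-mixing, express its cost through the sum of the mixing coefficients, and suggest that the conclusions should carry over to other mixing conditions. Strong mixing is the natural test of that suggestion. It is the weakest of the classical conditions, and it is all that the proof of their covariance lemma uses.

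For one fixed decision, summable strong mixing coefficients give an error of order $N^{-1/2}$. Optimization needs control of all decisions at once. Under β-mixing, one coupling event makes separated blocks independent for every decision simultaneously. Under strong mixing, each decision has its own exceptional event, whose probability may be only polynomially small. Adding up these probabilities forces the mixing exponent to grow with $d$.

We show that the exceptional events can be absorbed into one. Our contributions are as follows.

- **A substitute for coupling.** For every lag $q$ there is an event of probability at least $1-CN\alpha(q)/q$ on which all bounded sums have tails of log-normal type (Theorem 6.3). This needs neither stationarity nor a mixing rate.
- **A limit theorem with no dimension in the mixing condition.** For stationary data with summable coefficients, bracketing entropy at most $c\log^2(1/\delta)$ in the norm (3) gives a functional central limit theorem. Entropy $C\log^2(1/\delta)$ does not suffice at any given polynomial rate (Theorem 7.1 and Proposition 7.3).
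- **Guarantees for SAA in every dimension.** For bounded Lipschitz CSO under the sampling scheme of Section 4, summability gives error $O_{\mathbb P}(N^{-1/2}+M^{-1/2})$. When $M/N\to\infty$, it also gives the limit law of the optimal value (Theorem 7.4).
- **The cost of dimension.** For the same problems at polynomial rates with exponent above one, we prove matching upper and lower bounds on the outer sample size at constant confidence (Theorem 8.1). At fixed small accuracy it grows like $\exp(\Theta(\sqrt d))$.

## 2. Related Work

Hu et al. (2020) analyze SAA for CSO with independent samples. Wang et al. (2022) treat ordinary SAA under φ-mixing, and Wang et al. (2024) treat CSO under β-mixing. Multilevel methods reduce the cost of inner sampling (Sinha & Chakrabarty, 2024), which is separate from the question studied here.

Empirical processes under β-mixing are well understood (Yu, 1994; Doukhan et al., 1995; Deb & Mukherjee, 2024). That theory rests on coupling, which can fail for strongly mixing vectors (Dehling, 1983).

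The closest result under strong mixing is that of Andrews & Pollard (1994). For a bounded class with $L^2$ bracketing numbers $\mathcal N(\delta)$, they require
$$\sum_k k^{Q-2}\alpha(k)^{s/(Q+s)}<\infty,\qquad \int_0^1\delta^{-s/(2+s)}\mathcal N(\delta)^{1/Q}\,d\delta<\infty$$
for some even $Q$ and some $s>0$. If $\mathcal N(\delta)\asymp\delta^{-d}$ and $\alpha(k)\asymp k^{-a}$, this asks for $a$ of order $d^2$. The conditions of Hansen (1996) for Lipschitz classes also depend on the dimension. Both papers allow nonstationary arrays. For stationary sequences, Corollary 7.2 reduces the requirement to $a>1$ for every $d$.

Conditions free of the dimension were known for special classes, such as multivariate distribution functions (Rio, 2017, Chapter 7). At geometric rates, the inequality of Merlevède et al. (2009) is strong enough for a union bound, and it underlies the maximal inequalities in the recent preprint arXiv:2612.26461.

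Several ideas in our proofs are classical. Squaring a tail probability by stopping is due to Hoffmann-Jørgensen (1974), and Peligrad (1985) adapted it to φ-mixing. Lemma 6.1 is an elementary relative of Grothendieck's factorization, as used to regularize random graphs by Le et al. (2017). Our chaining follows Ossiander (1987) and Doukhan et al. (1995). The new step is the construction of one event on which the stopping argument can be iterated for all functions.

## 3. Motivating Applications

**Portfolio selection.** Let $\xi$ describe a month, $\eta$ its daily returns, and $x$ an allocation rule with $d$ parameters. Enlarging the family of rules does not make the market mix faster. A condition that ties the mixing exponent to $d$ therefore limits the models that can be analyzed on a given data set.

**Systems of many agents.** Let $\xi_i$ collect the states of many independent copies of one process. If that process is dependent at lag $k$, the β-coefficient of the whole system at that lag tends to one as copies are added. Its α-coefficient stays below the maximal correlation of a single copy, by (F5) below. Strong mixing can thus hold uniformly in the size of a system when β-mixing does not.

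## 4. Sample Average Approximation

The outer sequence $(\xi_i)$ is stationary. Given this sequence, the inner trajectories $(\eta_{ij})_{j\ge1}$ are independent across $i$. The law of the $i$th trajectory is a fixed kernel evaluated at $\xi_i$, and it is stationary with marginal $\mathbb P(\eta\mid\xi_i)$.

Put $Z_i=(\xi_i,(\eta_{ij})_{j\ge1})$ and
$$h_{M,x}(Z_i)=f_{\xi_i}\Big(\frac1M\sum_{j=1}^M g_{\eta_{ij}}(x,\xi_i)\Big),\qquad \widehat F_{N,M}(x)=\frac1N\sum_{i=1}^N h_{M,x}(Z_i).\tag{2}$$
SAA returns a minimizer $\widehat x_{N,M}$ of $\widehat F_{N,M}$, with value $\widehat F^\star_{N,M}$. We write $h_{\infty,x}$ for the function with the exact inner expectation.

## 5. Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

**Definition 5.1 (Strong mixing).** For σ-fields $\mathcal A,\mathcal B$, let
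$$\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|.$$
Let $\alpha(\cdot)$ be nonincreasing with $\alpha(0)=1$. A sequence $(Z_i)$ has *mixing bound* $\alpha$ if
$$\alpha\big(\sigma(Z_i:i\le t),\sigma(Z_i:i\ge t+k)\big)\le\alpha(k)\quad\text{for all }t\text{ and }k\ge1.$$
We put $\Lambda=\sum_{k\ge0}\alpha(k)$. The *polynomial bound* $(A,a)$ is $\alpha(k)=\min\{1,Ak^{-a}\}$. Throughout, $A>0$ and $a>1$.

For a stationary sequence with marginal $P$, set
$$\nu_N(h)=N^{-1/2}\sum_{i=1}^N\big(h(Z_i)-Ph\big).$$
With $Q_h(u)=\inf\{t\ge0:P(|h|>t)\le u\}$, the Doukhan–Massart–Rio norm is given by
$$\|h\|_\alpha^2=\sum_{k\ge0}\int_0^{\alpha(k)}Q_h(u)^2\,du.\tag{3}$$
It is monotone in $|h|$ and satisfies $\|h\|_{L^2(P)}\le\|h\|_\alpha\le\sqrt\Lambda\|h\|_\infty$ and $\|h-Ph\|_\alpha\le2\|h\|_\alpha$.

The *bracketing entropy* $H(\delta)$ of a class is the logarithm of the least number of sets $\{h:l\le h\le u\}$, with $l,u$ measurable and $\|u-l\|_\alpha\le\delta$, that cover it.

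We use five published facts. In (F2)–(F4), the sequence is stationary, $\Lambda<\infty$, $Ph=0$ and $S_k=\sum_{i=1}^kh(Z_i)$.

**(F1)** If $U,V$ are measurable for $\mathcal A,\mathcal B$ and bounded by one, then $|\operatorname{Cov}(U,V)|\le4\alpha(\mathcal A,\mathcal B)$. The factor 4 can be dropped for $[0,1]$-valued variables. For variables in the unit ball of a Hilbert space, $|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le C\alpha(\mathcal A,\mathcal B)$ (Dehling & Philipp, 1982).

**(F2)** $\mathbb E\max_{k\le N}S_k^2\le CN\|h\|_\alpha^2$ (Rio, 2017, Theorem 3.1).

**(F3)** If $|h|\le1$, $q\ge1$ is an integer and $\lambda\ge q$, then
$$\mathbb P\Big(\max_{k\le N}|S_k|\ge4\lambda\Big)\le4\exp\Big(-\frac{c\lambda^2}{\Lambda N+q\lambda}\Big)+\frac{CN\alpha(q)}{\lambda}$$
(Rio, 2017, Theorem 6.1).

**(F4)** If $\|h\|_\alpha<\infty$, then $\nu_N(h)$ converges in law to a centered normal variable with variance $\sum_{k\in\mathbb Z}\operatorname{Cov}(h(Z_0),h(Z_k))$ (Doukhan et al., 1994).

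**(F5)** Let $\rho(\mathcal A,\mathcal B)$ be the maximal correlation between square-integrable variables measurable for $\mathcal A$ and $\mathcal B$. Then $4\alpha\le\rho$. If the σ-fields $\mathcal A_l\vee\mathcal B_l$ are independent, then $\rho(\bigvee_l\mathcal A_l,\bigvee_l\mathcal B_l)=\sup_l\rho(\mathcal A_l,\mathcal B_l)$. This is the Csáki–Fischer theorem; see Bradley (2005).

## 6. Probability Deviation Bound

Let $Z_1,\dots,Z_N$ have mixing bound $\alpha$. Write $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$ and $\mathcal G_t=\sigma(Z_t,\dots,Z_N)$.

The additive error in Definition 5.1 says nothing about very rare events. Our first lemma turns it into a relative error by deleting one small event.

**Lemma 6.1.** *For σ-fields $\mathcal A,\mathcal B$ and $\tau>0$, there is $D\in\mathcal A\vee\mathcal B$ with $\mathbb P(D)\le4\alpha(\mathcal A,\mathcal B)/\tau$ such that, for all $A\in\mathcal A$ and $B\in\mathcal B$,*
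$$\mathbb P(A\cap B\cap D^c)\le\mathbb P(A)\mathbb P(B)+\tau\big(\mathbb P(A)+\mathbb P(B)\big).$$

Consider random variables with values in $\{1,\dots,N\}\cup\{\dagger\}$, where $\dagger$ means "undefined". We call $T$ a *forward time* if $\{T=t\}\in\mathcal F_t$ for all $t$. We call $T'$ a *backward time* if $\{T'=t\}\in\mathcal G_t$ for all $t$.

**Lemma 6.2.** *For every integer $k\ge1$ and every $\tau>0$, there is $D\in\mathcal F_N$ with $\mathbb P(D)\le200N\alpha(k)/(k\tau)$ such that, for all forward times $T$ and backward times $T'$,*
$$\mathbb P\big(T\ne\dagger,\ T'\ne\dagger,\ T'-T\ge2k,\ D^c\big)\le uu'+\tau(u+u'),$$
*where $u=\mathbb P(T\ne\dagger)$ and $u'=\mathbb P(T'\ne\dagger)$.*

Define
$$R(h)=\max_{1\le s\le t\le N}\Big|\sum_{i=s}^th(Z_i)\Big|.$$

**Theorem 6.3 (One event for all functions).** *For every integer $q\ge1$ and every $\theta\in(0,1]$, there is an event $\Gamma$ with*
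$$\mathbb P(\Gamma^c)\le\frac{CN\alpha(q)}{q\theta}$$
*and the following property. For every bounded measurable $h$, and every $y\ge2q\|h\|_\infty$ such that $\mathbb P(R(h)>y)\le\theta/16$,*
$$\mathbb P\big(R(h)>3^ry,\ \Gamma\big)\le\theta^{r+1}2^{-r^2/4},\qquad r=0,1,2,\dots\tag{4}$$

For $\theta=1$, the probability of $\Gamma^c$ has the same form as the cost $N\beta(q)/q$ of coupling blocks of length $q$. The event does not depend on $h$, so this cost is paid once.

The proof observes that a very large sum forces a large sum early in the sample and another one late in the sample. A forward time detects the first and a backward time detects the second, and Lemma 6.2 nearly factorizes their probabilities. The difficulty in iterating is that the event already deleted depends on the whole sample. We enlarge it slightly at each step, using conditional probabilities from both directions.

**Corollary 6.4 (Moments and maxima).** *Suppose that the sequence is stationary and $\Lambda<\infty$.*

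*(a) For every integer $q\ge1$ there is $\Gamma$ with $\mathbb P(\Gamma^c)\le CN\alpha(q)/q$ such that, for all bounded $h$ and all $p\ge1$,*
$$\|\nu_N(h)\mathbf 1_\Gamma\|_p\le e^{Cp}\big(\|h\|_\alpha+q\|h\|_\infty/\sqrt N\big).\tag{5}$$
*Hence, for any bounded $h_1,\dots,h_K$,*
$$\mathbb E\Big[\max_l|\nu_N(h_l)|\mathbf 1_\Gamma\Big]\le Ce^{C\sqrt{\log K}}\max_l\big(\|h_l\|_\alpha+q\|h_l\|_\infty/\sqrt N\big).\tag{6}$$

*(b) Under the polynomial bound $(A,a)$, there are $c_1,C_1>0$, depending only on $(A,a)$, with the following property. For $1\le p\le c_1\log N$ there is $\Gamma$ with $\mathbb P(\Gamma^c)\le N^{-c_1}$ such that, for all bounded $h$,*
$$\|\nu_N(h)\mathbf 1_\Gamma\|_p\le C_1\sqrt p\,\|h\|_\infty.$$

For example, take $p=c_1\log N$ in (b). The maximum of $|\nu_N(h)|$ over $N^B$ functions bounded by one is then $O_{\mathbb P}(\sqrt{\log N})$, for every fixed $B$ and every $a>1$.

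## 7. Performance Guarantee

We begin with general classes of losses.

**Theorem 7.1 (Functional central limit theorem).** *There is an absolute constant $c_*>0$ such that the following holds. Let $(Z_i)$ be stationary with $\Lambda<\infty$. Let $\mathcal H$ be a class of measurable functions, each with finite norm (3), and suppose that*
$$H(\delta)\le c_*\log^2(1/\delta)\quad\text{for all sufficiently small }\delta.$$
*Then $\nu_N$ converges weakly in $\ell^\infty(\mathcal H)$ to a tight centered Gaussian process with covariance $\sum_{k\in\mathbb Z}\operatorname{Cov}(h(Z_0),h'(Z_k))$.*

**Corollary 7.2 (Finite-dimensional classes).** *For a stationary sequence with $\Lambda<\infty$, this convergence holds in each of the following cases, whatever the value of $d$.*

*(a) The class is $\{h_x\}$, with $x$ in a bounded subset of $\mathbb R^d$. It satisfies $|h_x-h_{x'}|\le L\|x-x'\|^\mu$ for some $\mu>0$ and some function $L$. Moreover, $\|L\|_\alpha+\|h_{x_0}\|_\alpha<\infty$ for some $x_0$.*

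*(b) The class is uniformly bounded, its $L^2(P)$ bracketing numbers are $O(\delta^{-d})$, and $\alpha(k)=O(k^{-a})$ for some $a>1$.*

Part (a) imposes on $L$ and $h_{x_0}$ only the condition of the scalar theorem (F4). That condition is already essentially optimal for one function (Doukhan et al., 1994). Part (b) allows discontinuous losses.

**Proposition 7.3 (The entropy order is sharp).** *For every polynomial bound $(A,a)$, there are a stationary sequence with that bound and a countable class of $[0,1]$-valued functions such that $H(\delta)=O(\log^2(1/\delta))$ and $\sup_h|\nu_N(h)|\to\infty$ in probability along a subsequence.*

Under β-mixing, the corresponding theorem needs only $\int_0^1\sqrt{H(\delta)}\,d\delta<\infty$ (Doukhan et al., 1995). At polynomial rates, the two theories therefore agree on finite-dimensional classes and separate at entropy of order $\log^2(1/\delta)$.

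We now return to CSO.

**Assumption A.** Sampling follows Section 4. The outer sequence has mixing bound $\alpha$, and so does each inner trajectory conditionally on its outer observation. The set $\mathbb X$ is a compact subset of the unit ball. The functions $f,g$ are jointly measurable, with $|f|\le1$ and $\|g\|\le1$. The maps $f_\xi(\cdot)$ and $g_\eta(\cdot,\xi)$ are 1-Lipschitz.

**Theorem 7.4 (SAA in every dimension).** *Suppose that Assumption A holds and $\Lambda<\infty$.*

*(a) For $\gamma\in(0,1)$, with probability at least $1-\gamma$,*
$$\sup_{x\in\mathbb X}|\widehat F_{N,M}(x)-F(x)|\le\frac{e^{Cd}}{\gamma}\sqrt{\frac\Lambda N}+C\sqrt{\frac\Lambda M}.$$
*On this event, $F(\widehat x_{N,M})-F^\star$ is at most twice the right side.*

*(b) If $N\to\infty$ and $M/N\to\infty$, then $\sqrt N(\widehat F_{N,M}-F)$ converges weakly in $C(\mathbb X)$ to the Gaussian limit $\mathbb G(x)$ of $\nu_N(h_{\infty,x})$, and*
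$$\sqrt N\big(\widehat F^\star_{N,M}-F^\star\big)\ \Rightarrow\ \min_{x\in\arg\min F}\mathbb G(x).$$

## 8. Sample Complexity of SAA for CSO

The dimension does not affect the mixing rate that is needed. It does affect how soon the root-$N$ behavior begins.

Fix a polynomial bound $(A,a)$. Let $N^\star(d,\varepsilon)$ be the least $N$ for which some method returns an $\varepsilon$-optimal decision, with probability at least $3/4$, on every instance of Assumption A. The method may be randomized. It knows $\mathbb X,f,g,A,a$ and observes $Z_1,\dots,Z_N$, so its inner samples are unlimited.

**Theorem 8.1 (Outer sample complexity).** *There are $c,C>0$, depending only on $(A,a)$, such that for all $d\ge1$ and $0<\varepsilon\le1/64$,*
$$c\Big(\frac d{\varepsilon^2}+e^{c\sqrt{d\log(1/\varepsilon)}}\Big)\le N^\star(d,\varepsilon)\le C\Big(\frac d{\varepsilon^2}+e^{C\sqrt{d\log(1/\varepsilon)}}\Big).$$
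*SAA succeeds with probability at least $3/4$ whenever $N$ is at least the right side and $M\ge C/\varepsilon^2$.*

When $d$ is at most a small multiple of $\log(1/\varepsilon)$, the answer is $\Theta(d/\varepsilon^2)$, as for independent data. SAA then uses $O(d/\varepsilon^4)$ observations in total. For fixed $\varepsilon$ and growing $d$, every method needs $\exp(\Omega(\sqrt d))$ outer observations in the worst case. Under β-mixing at the same rate, blocking gives a bound polynomial in $d$.

The lower bound uses nonconvex losses. It concerns the outer sample size, and we do not claim that the total count $NM$ is optimal.

## 9. Conclusion

For bounded Lipschitz CSO under Assumption A, summable strong mixing preserves the classical SAA rate in every fixed dimension. It does not preserve the polynomial dependence on $d$. Both facts come from the log-normal tail in Theorem 6.3, which also locates the entropy threshold for the functional central limit theorem. We have not determined the constant in that threshold, the constant in the exponent of Theorem 8.1, or the optimal dependence on the confidence level.

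## A. Proofs of the Upper Bounds

**Proof of Lemma 6.1.** Call $(A,B)\in\mathcal A\times\mathcal B$ *bad* if
$$\operatorname{Cov}(\mathbf 1_A,\mathbf 1_B)>\tau\big(\mathbb P(A)+\mathbb P(B)\big).$$
By Zorn's lemma, choose a maximal family of bad pairs $(A_i,B_i)$ in which the $A_i$ are disjoint and the $B_i$ are disjoint. Each $A_i$ has positive probability, so the family is countable.

For any finite subfamily, take independent uniform signs $s_i$. By (F1),
$$\sum_i\operatorname{Cov}(\mathbf 1_{A_i},\mathbf 1_{B_i})=\mathbb E_s\operatorname{Cov}\Big(\sum_is_i\mathbf 1_{A_i},\sum_is_i\mathbf 1_{B_i}\Big)\le4\alpha(\mathcal A,\mathcal B).$$
Thus the unions $A_*=\bigcup A_i$ and $B_*=\bigcup B_i$ over the whole family satisfy $\tau(\mathbb P(A_*)+\mathbb P(B_*))\le4\alpha(\mathcal A,\mathcal B)$.

Set $D=A_*\cup B_*$. By maximality, $(A\setminus A_*,B\setminus B_*)$ is never bad. The intersection of these two events is $A\cap B\cap D^c$, which proves the claim. ∎

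**Proof of Lemma 6.2.** For $j\ge0$, give time $t$ the level-$j$ index $\lfloor(t-1)/(2^jk)\rfloor$. Times with the same index form a block. Select a pair $(I,I')$ of level-$j$ blocks, with $I$ before $I'$, if their indices differ by at least two while their level-$(j+1)$ indices differ by at most one. Their level-$j$ indices then differ by two or three.

Once the indices of two times differ by at most one, they do so at all higher levels. Hence the selected rectangles $I\times I'$ are disjoint. They cover all $(s,t)$ with $t-s\ge2k$, since the level-0 indices of such times differ by at least two.

At level $j$, each block is the first member of at most two selected pairs and the second member of at most two. A first member has full length, so there are at most $2N/(2^jk)$ pairs.

For each selected pair at level $j$, apply Lemma 6.1 to $\mathcal F_{\max I}$ and $\mathcal G_{\min I'}$ with $\tau_j=\tau2^{-j/2}/7$. Let $D$ be the union of the deleted events. Since $\sum_j2^{-j/2}<7/2$,
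$$\mathbb P(D)\le\sum_j\frac{2N}{2^jk}\cdot\frac{4\alpha(k)}{\tau_j}\le\frac{200N\alpha(k)}{k\tau}.$$

Now use Lemma 6.1 on the events $\{T\in I\}$ and $\{T'\in I'\}$, and sum over the selected pairs. The product terms total at most $uu'$, because the rectangles are disjoint. The other terms total at most $\sum_j2\tau_j(u+u')\le\tau(u+u')$. ∎

**Proof of Theorem 6.3.**

*Step 1: the event.* For $r\ge0$, set
$$k_r=3^rq,\qquad\tau_r=\theta2^{-4-r},\qquad\epsilon_r=2^{-1-r/4}.$$
Let $D_r$ be the event of Lemma 6.2 for $(k_r,\tau_r)$. Since $\alpha(k_r)\le\alpha(q)$,
$$\sum_r\mathbb P(D_r)\le\frac{CN\alpha(q)}{q\theta}\sum_r(2/3)^r.$$

Starting from $E_0=\emptyset$, define
$$E_r^+=\Big\{\max_t\mathbb P(E_r\mid\mathcal F_t)>1-\epsilon_r\Big\},\qquad E_r^-=\Big\{\max_t\mathbb P(E_r\mid\mathcal G_t)>1-\epsilon_r\Big\},$$
$$E_{r+1}=D_r\cup E_r^+\cup E_r^-.$$
We have $E_r\in\mathcal F_N=\mathcal G_1$, so both $E_r^+$ and $E_r^-$ contain $E_r$ up to null sets. By Doob's maximal inequality, each has probability at most $\mathbb P(E_r)/(1-\epsilon_r)$. Therefore
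$$\mathbb P(E_{r+1})\le\mathbb P(D_r)+\frac{1+\epsilon_r}{1-\epsilon_r}\,\mathbb P(E_r).$$
The product of the factors $(1+\epsilon_r)/(1-\epsilon_r)$ is finite. So $\Gamma=(\bigcup_rE_r)^c$ has the required probability. No function $h$ has entered its construction.

*Step 2: a recursion.* Fix $h\ne0$ and $y$ as in the statement. Put $y_r=3^ry$ and $p_r=\mathbb P(R(h)>y_r,\ E_r^c)$.

Fix $r$, and call an interval of times *large* if the sum of $h(Z_i)$ over it exceeds $y_r$ in absolute value. Let $S$ be the least $t$ such that $[1,t]$ contains a large interval. Let $S'$ be the greatest $t$ such that $[t,N]$ contains one. Then $S$ is a forward time, $S'$ is a backward time, and both are defined exactly when $R(h)>y_r$.

Set $T=t$ on the event $\{S=t,\ \mathbb P(E_r^c\mid\mathcal F_t)\ge\epsilon_r\}$, and $T=\dagger$ if there is no such $t$. This is a forward time, and
$$p_r=\sum_t\mathbb E\big[\mathbf 1_{\{S=t\}}\mathbb P(E_r^c\mid\mathcal F_t)\big]\ge\epsilon_r\mathbb P(T\ne\dagger).$$
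Define $T'$ from $S'$ and $\mathcal G_t$ in the same way. Then $\mathbb P(T'\ne\dagger)\le p_r/\epsilon_r$ as well.

Suppose that some interval has a sum exceeding $3y_r$ in absolute value. Its part before $S$ is not large. Of the remainder, the part after $S'$ is not large. What is left lies in $[S,S']$, and its sum exceeds $y_r\ge2k_r\|h\|_\infty$ in absolute value. Hence $S'-S\ge2k_r$.

Outside $E_{r+1}$, we have $T=S$ and $T'=S'$, and $D_r$ does not occur. Lemma 6.2 gives
$$p_{r+1}\le p_r\Big(\frac{p_r}{\epsilon_r^2}+\frac{2\tau_r}{\epsilon_r}\Big).\tag{7}$$

*Step 3: solving the recursion.* If $p_r\le\theta2^{-4-r}$, each term in the parentheses of (7) is at most $\theta2^{-2-r/2}$. Then
$$p_{r+1}\le\theta2^{-1-r/2}p_r\le\theta2^{-5-r}.$$
Since $p_0\le\theta/16$, induction shows that this holds for every $r$. Multiplying the factors gives
$$p_r\le\theta^{r+1}2^{-r-r(r-1)/4}\le\theta^{r+1}2^{-r^2/4}.$$
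As $\Gamma\subset E_r^c$, this proves (4). ∎

**Proof of Corollary 6.4.** Under the hypotheses of Theorem 6.3, inequality (4) gives
$$\mathbb E[R(h)^p\mathbf 1_\Gamma]\le y^p\Big(1+\sum_{r\ge0}(3^p\theta)^{r+1}2^{-r^2/4}\Big).\tag{8}$$
Also, $R(h)$ is at most twice the largest absolute partial sum.

(a) Take $\theta=1$. By (F2) and Markov's inequality, the theorem applies to $h-Ph$ with $y=C(\sqrt N\|h\|_\alpha+q\|h\|_\infty)$. Since $3^{pr}2^{-r^2/8}\le e^{Cp^2}$, the parentheses in (8) are at most $e^{Cp^2}$. This proves (5). The expected maximum of $K$ variables is at most $K^{1/p}$ times their largest $L^p$ norm. Choosing $p=1+\sqrt{\log K}$ gives (6).

(b) After centering and scaling, assume $Ph=0$ and $|h|\le1$. Fix $\kappa\in(1/(1+a),1/2)$ and let $\kappa'=\kappa(1+a)-1>0$. Take
$$q=\lceil N^\kappa\rceil,\qquad\theta=3^{-p},\qquad\lambda=C_2\sqrt{\Lambda Np},$$
where $C_2$ is a large absolute constant. Then $N\alpha(q)/q\le AN^{-\kappa'}$.

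The condition $1\le p\le c_1\log N$ implies $N\ge e^{1/c_1}$ and $\theta\ge N^{-2c_1}$. For small enough $c_1$, it follows that $q\le\lambda$, that $q\lambda\le\Lambda N$, and that each term in (F3) is at most $\theta/32$. Thus Theorem 6.3 applies with $y=8\lambda$, and
$$\mathbb P(\Gamma^c)\le CAN^{2c_1-\kappa'}\le N^{-c_1}.$$
The parentheses in (8) are now at most 4, which proves (b). ∎

**Proof of Theorem 7.1.** Finite-dimensional convergence follows from (F4) and the Cramér–Wold device. It remains to find finite partitions of $\mathcal H$ on whose cells the oscillation of $\nu_N$ is asymptotically arbitrarily small in outer probability (van der Vaart & Wellner, 1996, Theorems 1.5.4 and 1.5.6).

*Step 1: truncation.* Fix $\gamma\in(0,1)$. Let $q$ be the least positive integer with $\alpha(q)\le\gamma q/N$. Then $q/N\to0$. The event $\Gamma$ of Corollary 6.4(a) satisfies $\mathbb P(\Gamma^c)\le C\gamma$. Put
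$$v=\frac{\gamma q}{2N},\qquad b=(qv)^{-1/2},\qquad\text{so that}\quad\frac{qb}{\sqrt N}=\sqrt{2/\gamma}.$$
By minimality of $q$, we have $\alpha(k)\ge v$ for $0\le k<q$.

Let $\Delta\ge0$ satisfy $\|\Delta\|_\alpha\le\delta$, and put $\omega_N(\Delta)^2=q\int_0^vQ_\Delta^2$. Then
$$\omega_N(\Delta)^2\le\sum_{k\ge0}\int_0^{\min\{v,\alpha(k)\}}Q_\Delta^2\le\delta^2.$$
Dominated convergence gives $\omega_N(\Delta)\to0$ for fixed $\Delta$. Moreover $qvQ_\Delta(v)^2\le\delta^2$, so $P(\Delta>b\delta)\le v$. By Cauchy–Schwarz,
$$\sqrt N\,P\big[\Delta\mathbf 1_{\{\Delta>b\delta\}}\big]\le\sqrt N\int_0^vQ_\Delta\le\omega_N(\Delta)\le\delta.\tag{9}$$

*Step 2: partitions.* Let $\delta_k=\exp(-2^k)$ and fix a large $k_0$. For each $k\ge k_0$, assign every function to a bracket in a minimal cover at scale $\delta_k$. Let $\Pi_k$ be the common refinement of the resulting partitions at levels $k_0,\dots,k$. Then
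$$\log|\Pi_k|\le c_*\sum_{j=k_0}^k4^j\le2c_*4^k.$$
The rapid decrease of $\delta_k$ matters here: refining along dyadic scales would cost too much entropy.

Let $\pi_kh$ be a fixed representative of the cell of $h$. Let $\Delta_k=\Delta_k(h)$ be the pointwise minimum of the widths of its brackets at levels $k_0,\dots,k$. Any two functions in that cell differ by at most $\Delta_k$. Also $\Delta_{k+1}\le\Delta_k$ and $\|\Delta_k\|_\alpha\le\delta_k$.

*Step 3: chaining.* Choose $J>k_0$ with $\sqrt N\delta_J\le1/N$. Define
$$B_k=\{\Delta_j\le b\delta_j\text{ for all }k_0\le j\le k\},$$
and let $B_{k_0-1}$ be the whole space. Pointwise,
$$h-\pi_{k_0}h=\sum_{k=k_0}^J(h-\pi_kh)\mathbf 1_{B_{k-1}\setminus B_k}+\sum_{k=k_0+1}^J(\pi_kh-\pi_{k-1}h)\mathbf 1_{B_{k-1}}+(h-\pi_Jh)\mathbf 1_{B_J}.$$
Whenever $|u|\le w$, we have $|\nu_N(u)|\le|\nu_N(w)|+2\sqrt NPw$. We use this to replace each $h-\pi_kh$ by $\Delta_k$. There are three kinds of terms.

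- The term with $k=k_0$ contributes at most $4\sum\omega_N(\Delta_{k_0})$ in expectation, by (9). The sum runs over the finitely many cells of $\Pi_{k_0}$, so it tends to zero.
- For $k_0<k\le J$, the functions $\Delta_k\mathbf 1_{B_{k-1}\setminus B_k}$ and $(\pi_kh-\pi_{k-1}h)\mathbf 1_{B_{k-1}}$ depend only on the cell of $h$ in $\Pi_k$. Each has norm (3) at most $\delta_{k-1}$ and supremum norm at most $b\delta_{k-1}$, so (6) applies. By (9), the term $2\sqrt NPw$ for the first function is at most $2\delta_k$.
- The function $\Delta_J\mathbf 1_{B_J}$ has the corresponding bounds $\delta_J$ and $b\delta_J$. Its term $2\sqrt NPw$ is at most $2/N$.

Adding these bounds gives, in outer expectation,
$$\limsup_{N\to\infty}\mathbb E^*\Big[\sup_h|\nu_N(h-\pi_{k_0}h)|\mathbf 1_\Gamma\Big]\le\frac C{\sqrt\gamma}\sum_{k\ge k_0}\delta_k\exp\big(C\sqrt{c_*}\,2^k\big).$$
Choose $c_*$ so that $C\sqrt{c_*}\le1/2$. The sum is then at most $\sum_{k\ge k_0}\sqrt{\delta_k}$, which tends to zero as $k_0\to\infty$. Since $\mathbb P(\Gamma^c)\le C\gamma$ and $\gamma$ was arbitrary, Markov's inequality completes the proof. ∎

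**Proof of Corollary 7.2.** (a) Use the brackets $h_x\pm r^\mu L$, with $x$ in an $r$-net. They give $H(\delta)=O(\log(1/\delta))$.

(b) Scale and clip the brackets so that their widths $\Delta$ are at most one. Then
$$\|\Delta\|_\alpha^2\le\sum_{k\ge0}\min\{\alpha(k),P\Delta^2\}=O\big((P\Delta^2)^{1-1/a}\big).$$
Again $H(\delta)=O(\log(1/\delta))$. Theorem 7.1 applies in both cases. ∎

**Three facts about CSO.** Suppose that Assumption A holds and $\Lambda<\infty$.

First, $(Z_i)$ is stationary with mixing bound $\alpha$. Indeed, a past event and a future event are conditionally independent given the outer sequence. Their conditional probabilities are $[0,1]$-valued functions of its past and its future, so (F1) applies.

Second, the Hilbert space part of (F1) bounds the conditional mean squared error of an inner average by $C\Lambda/M$. Since $f_\xi$ is 1-Lipschitz,
$$\sup_xP|h_{M,x}-h_{\infty,x}|\le C\sqrt{\Lambda/M},\qquad Ph_{\infty,x}=F(x).\tag{10}$$

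Third, let $p=4d$, and suppose that an event $\Gamma$ satisfies $\|\nu_N(h)\mathbf 1_\Gamma\|_p\le L\|h\|_\infty$ for all bounded $h$. For $M\le\infty$, put $Y(x)=\nu_N(h_{M,x})\mathbf 1_\Gamma$. This process is continuous, with $\|Y(x)\|_p\le L$ and $\|Y(x)-Y(x')\|_p\le L\|x-x'\|$.

Let $x_{(j)}$ be a nearest point to $x$ in a $2^{-j}$-net of $\mathbb X$ with at most $(3\cdot2^j)^d$ points. There are at most $(6\cdot2^i)^{2d}$ pairs $(x_{(i)},x_{(i+1)})$. Hence
$$\Big\|\sup_x|Y(x)-Y(x_{(j)})|\Big\|_p\le\sum_{i\ge j}(6\cdot2^i)^{1/2}2^{1-i}L\le CL2^{-j/2},\qquad\Big\|\sup_x|Y(x)|\Big\|_p\le CL.\tag{11}$$

**Proof of Theorem 7.4.** (a) Since $\alpha(q)\le\Lambda/q$, the choice $q=\lceil C\sqrt{\Lambda N/\gamma}\rceil$ in Corollary 6.4(a) gives $\mathbb P(\Gamma^c)\le\gamma/2$. By (5), the bounds (11) hold with $L=e^{Cd}\sqrt{\Lambda/\gamma}$. Markov's inequality in $L^p$ at level $\gamma/2$ costs a factor $(2/\gamma)^{1/p}\le\sqrt{2/\gamma}$. Adding (10) proves the uniform bound. The bound on excess risk follows because $\widehat x_{N,M}$ minimizes $\widehat F_{N,M}$.

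(b) By (10), uniformly in $x$,
$$\sqrt N\big(\widehat F_{N,M}(x)-F(x)\big)=\nu_N(h_{\infty,x})+\nu_N(h_{M,x}-h_{\infty,x})+o(1).$$
The first term converges by Corollary 7.2(a). At each fixed $x$, the second has expected absolute value at most $C\sqrt{\Lambda N/M}\to0$.

The first bound in (11) is uniform in $N$ and $M$. Letting $N\to\infty$, then $j\to\infty$, then $\gamma\to0$ shows that the second term tends to zero uniformly in probability.

Finally, the minimum functional on $C(\mathbb X)$ is Hadamard directionally differentiable at $F$, with derivative $u\mapsto\min_{\arg\min F}u$. The delta method gives the last assertion (Shapiro, 1991). ∎

**Proof of Theorem 8.1, upper bound.** Constants may now depend on $(A,a)$. For $M\ge C/\varepsilon^2$, the bound (10) is at most $\varepsilon/4$. It suffices to show that $\sup_x|\nu_N(h_{M,x})|\le\varepsilon\sqrt N/4$ with probability at least $3/4$.

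Suppose first that $d\le\log(1/\varepsilon)$. The assumed sample size then gives $4d\le c_1\log N$. Apply Corollary 6.4(b) with $p=4d$. We obtain $\mathbb P(\Gamma^c)\le e^{-4}<1/8$, and (11) holds with $L=C\sqrt d$. Markov's inequality gives the claim when $N\ge Cd/\varepsilon^2$.

Suppose next that $d>\log(1/\varepsilon)$. Take an $(\varepsilon/16)$-net with at most $(48/\varepsilon)^d\le\varepsilon^{-2d}$ points. Passing to this net changes the supremum by at most $\varepsilon\sqrt N/8$. Use (6) with $q=\lceil C\sqrt N\rceil$, chosen so that $\mathbb P(\Gamma^c)\le1/8$. With probability at least $3/4$, the maximum over the net is at most $Ce^{C\sqrt{d\log(1/\varepsilon)}}$. Thus
$$N\ge C\varepsilon^{-2}e^{C\sqrt{d\log(1/\varepsilon)}}$$
suffices. In this case $\log(1/\varepsilon)\le\sqrt{d\log(1/\varepsilon)}$, so the factor $\varepsilon^{-2}$ can be absorbed into the exponential. ∎

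## B. Proofs of the Lower Bounds

We construct a process with long runs and small maximal correlation. By (F5), any number of independent copies of it can be observed together without worsening the mixing bound.

**Lemma B.1.** *For every $(A,a)$, there is a stationary $\{0,1\}$-valued sequence $(X_t)$ with $\mathbb EX_0\le1/2$ such that*
$$\rho\big(\sigma(X_t:t\le0),\sigma(X_t:t\ge k)\big)\le Ak^{-a}\quad(k\ge1)$$
*and*
$$s_N:=\mathbb P(X_1=\dots=X_N=1)\ge\exp\big(-C\log^2(2N)\big)\quad(N\ge1).$$
*Here $C$ depends only on $(A,a)$.*

*Proof.* Fix $b\ge a+1$ with $2^{-b/2}\le A$. For real $\ell\ge1$, set
$$W_\ell=2^{-b(1+\log_2\ell)^2},\qquad w_\ell=W_\ell-W_{\ell+1}.$$
Independently for each interval of $\ell$ consecutive integers, place a Poisson number of copies of that interval, with mean $w_\ell$. Let $X_t$ indicate that $t$ is covered. Then
$$\mathbb EX_0\le\sum_{\ell\ge1}W_\ell\le2^{-b}\sum_{\ell\ge1}\ell^{-2b}\le\tfrac12.$$
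Intervals that start at 1 give $s_N\ge1-e^{-W_N}\ge W_N/2$.

Fix $k$. For $i,j\ge1$, let $U_i$ count the intervals that start at $1-i$ and contain $0$. Let $V_j$ count those that contain $k$ and end at $k+j-1$. The $U_i$ are independent Poisson variables with means $W_i$, and likewise for the $V_j$. The intervals counted by both $U_i$ and $V_j$ have mean number $w_{i+j+k-1}$.

The past of $X$ is determined by $U$ and the intervals ending before $0$. Its future is determined by $V$ and the intervals starting after $k$. These two extra families and $(U,V)$ are mutually independent. By (F5), it suffices to bound $\rho(\sigma(U),\sigma(V))$.

We use the standard Fock space computation for Poisson variables (see Last & Penrose, 2011). Equip sequences with the inner product $\langle u,u'\rangle=\sum_iW_iu_iu_i'$. Define an operator $\mathsf T$ by
$$\langle u,\mathsf Tv\rangle=\sum_{i,j}w_{i+j+k-1}u_iv_j.$$
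If $\ell=i+j+k-1$, then $\max(i,j)\le\ell$ and $\min(i,j)\le\ell/2$. Therefore
$$\frac{w_\ell^2}{W_iW_j}\le\frac{W_\ell}{W_{\ell/2}}=(2\ell^2)^{-b}.$$
Bounding the operator norm by the Hilbert–Schmidt norm gives
$$\|\mathsf T\|^2\le\sum_{\ell>k}\ell(2\ell^2)^{-b}\le2^{-b}k^{2-2b}\le\min\{1,A^2k^{-2a}\}.$$

For finitely supported $u$, let $e_U(u)=\prod_i(1+u_i)^{U_i}e^{-W_iu_i}$, and define $e_V(v)$ in the same way. These variables have mean one, and they span dense subspaces of $L^2(\sigma(U))$ and $L^2(\sigma(V))$. The Poisson generating function gives
$$\mathbb E[e_U(u)e_U(u')]=e^{\langle u,u'\rangle},\qquad\mathbb E[e_U(u)e_V(v)]=e^{\langle u,\mathsf Tv\rangle}.$$

Take finite sums $\Phi=\sum_lc_le_U(u^l)$ and $\Psi=\sum_lc'_le_V(v^l)$. Put $\Phi_n=\sum_lc_l(u^l)^{\otimes n}$ and $\Psi_n=\sum_lc'_l(v^l)^{\otimes n}$. Expanding the exponentials gives
$$\operatorname{Var}\Phi=\sum_{n\ge1}\frac{\|\Phi_n\|^2}{n!},\qquad\operatorname{Var}\Psi=\sum_{n\ge1}\frac{\|\Psi_n\|^2}{n!},\qquad\operatorname{Cov}(\Phi,\Psi)=\sum_{n\ge1}\frac{\langle\Phi_n,\mathsf T^{\otimes n}\Psi_n\rangle}{n!}.$$
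Since $\|\mathsf T^{\otimes n}\|\le\|\mathsf T\|$, Cauchy–Schwarz and density give $\rho(\sigma(U),\sigma(V))\le\|\mathsf T\|\le Ak^{-a}$. ∎

**Proof of Proposition 7.3.** Put $N_j=8^j$ and $K_j=\lceil j/s_{N_j}\rceil$, so that $\log K_j=O(j^2)$. Let $Z_t$ collect independent copies $X_t^{(j,l)}$ of the process in Lemma B.1, for $j\ge1$ and $1\le l\le K_j$. By (F5), $(Z_t)$ has the required mixing bound.

Take the functions $h_{j,l}(Z_t)=2^{-j}X_t^{(j,l)}$. Those with $j>J$ lie in the single bracket $[0,2^{-J}]$, whose width has norm $\sqrt\Lambda\,2^{-J}$. The others number $e^{O(J^2)}$. Hence $H(\delta)=O(\log^2(1/\delta))$.

With probability at least $1-e^{-j}$, some copy at level $j$ equals one throughout $[1,N_j]$. For that copy,
$$\nu_{N_j}(h_{j,l})\ge2^{-j-1}\sqrt{N_j}=2^{j/2-1}\to\infty.\qquad∎$$

**Proof of Theorem 8.1, lower bound.** Let $\mathbb X$ be the unit ball. For $0<r\le1/8$, choose $K\ge(2r)^{-d}$ points $x_l\in\mathbb X$ at mutual distances at least $2r$. For $\xi\in\{0,1\}^K$, set
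$$g_\eta(x,\xi)=-\sum_{l=1}^K\xi^{(l)}\big(r-\|x-x_l\|\big)_+,$$
and let $f_\xi$ be the identity clipped to $[-1,1]$. The summands are nonzero on disjoint open balls, so the boundedness and Lipschitz conditions hold. The inner variable is constant. We choose a hidden index $l^\star$ uniformly at random and consider two families of instances.

*The exponential term.* Take $r=4\varepsilon$. Let coordinate $l^\star$ equal one at all times, and let the other coordinates be independent copies from Lemma B.1. For each value of $l^\star$, the mixing bound holds by (F5). We have $F^\star=-4\varepsilon$, while $F\ge-2\varepsilon$ outside the ball around $x_{l^\star}$. An $\varepsilon$-optimal decision therefore identifies $l^\star$.

Given $N$ observations, the posterior of $l^\star$ is uniform on the coordinates that have always equalled one. Their number is $1+B$, where $B$ is binomial with parameters $K-1$ and $s_N$. Every method therefore has average success probability at most
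$$\mathbb E\frac1{1+B}=\frac{1-(1-s_N)^K}{Ks_N}\le\frac1{Ks_N}.$$
Success probability $3/4$ forces $\log K\le C\log^2(2N)$. For $\varepsilon\le1/64$, we have $\log K\ge\frac d2\log(1/\varepsilon)$. Hence
$$N\ge\tfrac12\exp\big(c\sqrt{d\log(1/\varepsilon)}\big).$$

*The term $d/\varepsilon^2$.* This is the usual argument for independent data. Take $r=1/8$, so that $K\ge4^d$. Let all coordinates be independent Bernoulli variables, independent over time. Coordinate $l^\star$ has mean $1/2+16\varepsilon$, and the others have mean $1/2$. Outside the ball around $x_{l^\star}$, the excess risk is at least $2\varepsilon$, so a successful method again identifies $l^\star$.

The Kullback–Leibler divergence of one observation from the uniform law is at most $1024\varepsilon^2$. Fano's inequality gives
$$\tfrac34\log K\le1024N\varepsilon^2+\log2,$$
so $N\ge cd/\varepsilon^2$.

The larger of the two lower bounds is at least half their sum, which completes the proof. ∎
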